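\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathptmx,microtype}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption}{Sparse LPN assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Tr}{\mathrm{Tr}\,}

\begin{document}
\title{Gaussian filters are order-optimal among polynomial-time filters for linearly observed, nearly quadratic Langevin signals, assuming sparse LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how closely the Kushner optimal filter can be approached in polynomial time when a stationary Langevin signal is observed through a linear sensor. The Hessian of the potential is assumed to stay within relative distance $\delta\le1/2$ of a fixed positive matrix with condition number $\kappa$. The answer is governed by $\theta=\delta\sqrt\kappa$. After one relaxation time, a Kalman--Bucy filter with a modified drift has error covariance at most $C(1+\theta)$ times the optimal one, in every dimension. Conversely, if sparse learning parity with noise (LPN) is hard, then at any fixed such time no polynomial-time filter has a worst-case mean square error ratio below $c(1+\theta)$. Under this assumption, filtering is therefore intractable on typical observations even for strongly convex potentials of bounded condition number. We also prove that for $\theta\le1/5$ the variational Kalman filter of Lambert, Bonnabel and Bach stays, in expectation, within $20\theta^2$ nats per dimension of the Kushner filter at all times. For large $\theta$ it can fail, however small $\delta$ is.
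\end{abstract}

\section{Introduction}
Let a state $x_t\in\R^d$ follow a Langevin dynamic and be observed through a linear sensor:
\begin{align}
dx_t&=-\nabla V(x_t)\,dt+\sqrt2\,d\beta_t,\qquad x_0\sim\pi\propto e^{-V},\label{SDEx}\\
dz_t&=Gx_t\,dt+d\eta_t,\qquad z_0=0.\label{SDEz}
\end{align}
Here $\beta$ and $\eta$ are standard Wiener processes, independent of each other and of $x_0$. The matrix $G$ is arbitrary, and we set $S=G^TG$. The law $p_t$ of $x_t$ given $(z_s)_{s\le t}$ solves the Kushner equation. Its mean is the best estimator of $x_t$, with error covariance $\Sigma_t=\E\,\mathrm{Cov}(p_t)$.

Lambert, Bonnabel and Bach \cite{LBB} approximate $p_t$ by alternating two proximal schemes restricted to Gaussians: the Wasserstein scheme of \cite{JKO} for the propagation and the Kullback--Leibler scheme of \cite{LMMR} for the update. For the model \eqref{SDEx}--\eqref{SDEz}, their approximation $q_t=\mathcal N(\mu_t,P_t)$ is the \emph{variational Kalman filter}
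\begin{equation}\label{VKF}
\begin{aligned}
d\mu_t&=b_t\,dt+P_tG^T(dz_t-G\mu_t\,dt),& b_t&=-\E_{q_t}[\nabla V],\\
\dot P_t&=A_tP_t+P_tA_t-P_tSP_t+2\I,\qquad& A_t&=-\E_{q_t}[\nabla^2V].
\end{aligned}
\end{equation}
They motivate the variational approach by the prospect of convergence guarantees. The most favorable case is that of a strongly convex $V$. The propagation then contracts in the Wasserstein metric, the update preserves log-concavity, and $\pi$ can be sampled in polynomial time. We ask how far Gaussian filters are from $p_t$ in this case, and whether any other tractable filter can do better.

Let $\mathcal C(\delta,\kappa)$, with $0\le\delta<1$, be the class of models \eqref{SDEx}--\eqref{SDEz}, of any dimension and with any $G$, such that $V$ is $C^2$ and
\begin{equation}\label{class}
V(x)=\tfrac12x^T\Lambda x+U(x),\qquad \I\preceq\Lambda\preceq\kappa\I,\qquad-\delta\Lambda\preceq\nabla^2U(x)\preceq\delta\Lambda .
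\end{equation}
Other temperatures, observation noise covariances and lower bounds on $\Lambda$ reduce to this case by rescaling. The unit of time is thus the longest relaxation time allowed for the linear part. We put
$$\theta=\delta\sqrt\kappa .$$

Fix rational $\delta$, $\kappa$ and $T$. A \emph{polynomial-time filter} is a randomized algorithm that receives $\Lambda$, $G$ and a program evaluating $V$ and its first two derivatives. It reads $z$, to finite precision, at times of its choice in $[0,T]$, and returns an estimate $\hat x_T$. Its running time is polynomial in $d$, in $\|G\|$ and in the size of its input. It need not be recursive. Our computational lower bound rests on a standard average-case assumption \cite{Alekhnovich,ABW}.

\begin{assumption}
Fix an integer $D$ and a noise rate $\nu\in(0,1/2)$. Draw $s\in\{\pm1\}^n$ uniformly, and $Dn$ independent uniform triples $a=\{i,j,k\}$ of distinct indices. Label each triple by $Y_a=s_is_js_k\,\xi_a$, where the $\xi_a$ are independent signs equal to $-1$ with probability $\nu$. Then every randomized polynomial-time algorithm has advantage $o(1)$, as $n\to\infty$, in distinguishing these labeled triples from triples with independent uniform labels.
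\end{assumption}

The letters $c$ and $C$ denote positive absolute constants unless stated otherwise.

\begin{theorem}\label{main}
\emph{(a)} For every model in $\mathcal C(\delta,\kappa)$, the modified Kalman--Bucy filter \eqref{MKB} satisfies
$$\E[(x_t-\hat x_t)(x_t-\hat x_t)^T]\preceq\frac{36(1+\theta)}{(1-\delta)^2}\,\Sigma_t\qquad\text{for all }t\ge1 .$$
\emph{(b)} There is an absolute constant $\theta_0$ with the following property. If $\delta\le1/2$ and $\theta\ge\theta_0$, there are explicit random models in $\mathcal C(\delta,\kappa)$, indexed by $n$ and of dimension $d\le Cn\log\theta$, such that for all large $n$
$$\E\,\Tr\Sigma_T\le Cn/\theta\qquad\text{for all }T\ge1 .$$
Under the sparse LPN assumption, for each fixed $T\ge1$, every polynomial-time filter has on these models
$$\E|x_T-\hat x_T|^2\ge(6-o(1))\,n .$$
In \emph{(b)}, expectations include the draw of the model.
\end{theorem}

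Let $\mathcal R_T(\delta,\kappa)$ be the infimum of the numbers $R$ such that some polynomial-time filter achieves $\E|x_T-\hat x_T|^2\le R\,\Tr\Sigma_T$ on all of $\mathcal C(\delta,\kappa)$. The filter in (a) can be run in polynomial time, and $\mathcal R_T\ge1$ always holds. Theorem~\ref{main} therefore gives
\begin{equation*}
\boxed{\begin{aligned}
&\textbf{The best polynomial-time approximation ratio}\\
&\text{Under the sparse LPN assumption, for $\delta\le1/2$ and $T\ge1$,}\\
&\qquad c\,(1+\delta\sqrt\kappa)\ \le\ \mathcal R_T(\delta,\kappa)\ \le\ C\,(1+\delta\sqrt\kappa),\\
&\text{and a Gaussian filter attains the upper bound.}
\end{aligned}}
\end{equation*}

The same parameter decides whether the whole law $p_t$ can be approximated. Write $|x|_M^2=x^TMx$, and let $W_\Lambda$ be the quadratic Wasserstein distance for the norm $|\cdot|_\Lambda$. In this norm the total variance of $\pi$ is of order $d$.

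\begin{theorem}\label{thmVKF}
Start \eqref{VKF} from $q_0=\mathcal N(x_*,\Lambda^{-1})$, where $x_*$ minimizes $V$.

\emph{(a)} If $\theta\le1/5$, then for every model in $\mathcal C(\delta,\kappa)$ and all $t\ge0$,
$$\E\,KL(p_t\|q_t)\le20\,\theta^2d,\qquad \E\,W_\Lambda^2(p_t,q_t)\le50\,\theta^2d .$$

\emph{(b)} If $\delta\le1/2$ and $\theta\ge\theta_0$, there are random models in $\mathcal C(\delta,\kappa)$, of arbitrarily large dimension, with $\E\,W^2_\Lambda(p_T,q_T)\ge cd$ for all $T\ge1$. Under the sparse LPN assumption, for fixed $T\ge1$ and large $d$, this remains true when $q_T$ is replaced by the conditional law of the output of any polynomial-time filter.
\end{theorem}

Section~\ref{secRW} reviews earlier work. Section~\ref{secUp} proves Theorem~\ref{main}(a). Section~\ref{secLow} proves Theorem~\ref{main}(b), together with an unconditional lower bound for a restricted class of estimators. Section~\ref{secVKF} returns to the variational Kalman filter and proves Theorem~\ref{thmVKF}.

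\section{Related works}\label{secRW}
Gaussian closures of the filtering equation go back to Kushner \cite{Kushner}, and were given a geometric form by the projection filters of \cite{BHL}. The proximal viewpoint was developed for linear models in \cite{HG}, and for nonlinear ones in \cite{LCBBR,LBB}. Picard \cite{Picard} proved that the extended Kalman filter is efficient in small noise. Time-uniform bounds on the distance from Gaussian filters to the \emph{signal} are given in \cite{KBMS} under a contraction hypothesis. For the distance to the \emph{optimal filter}, the closest results we know are in discrete time. Calvello, Monmarch\'e, Stuart and Vaes \cite{CMSV} treat the ensemble Kalman filter for near-linear models on a finite horizon. Del Moral and Gerber \cite{DMG} obtain a time-uniform total variation bound for a linearized Kalman filter, with an injective sensor and a constant depending on the model. They allow unstable signals. Theorem~\ref{thmVKF}(a) needs a stable signal, but it allows any linear sensor and its constants are absolute.

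Mean square bounds for drifts close to linear ones were studied by Gilman and Rhodes \cite{GR}. Our lower bound on $\Sigma_t$ applies the inequality of Bobrovsky and Zakai \cite{BZ}. What we add on this side is a choice of filter for which the upper and lower bounds differ by a single factor $1+\theta$, uniformly in $G$ and $d$.

The curse of dimensionality in filtering has mostly been analyzed one algorithm at a time \cite{BLB,SKP}, and Rebeschini and van Handel \cite{RvH1} avoid it under decay of correlations. In \cite{RvH2} they use sign symmetries and observations of products to exhibit a phase transition in filter stability. Our construction borrows this kind of symmetry, which also underlies the codes of Sourlas \cite{Sourlas}. Gupta et al.\ \cite{Gupta} derive from one-way functions the hardness of static posterior sampling with linear measurements, using priors that are far from log-concave. In our models the law of $x_t$ is strongly log-concave, so the static problem is easy and the hardness comes from the dynamics. We know of no earlier result that identifies the optimal polynomial-time ratio for such a class.

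The sparse LPN assumption originates in \cite{Feige,Alekhnovich}; see \cite{BBTV} for a recent account. Known polynomial-time algorithms need about $n^{3/2}$ triples, whereas we assume hardness only for $O(n)$ triples.

We freely use the Poincar\'e, Brascamp--Lieb, logarithmic Sobolev and Talagrand inequalities for strongly log-concave measures \cite{BGL}. We also use the following consequence of $\I\preceq\Lambda\preceq\kappa\I$. If $M$ is symmetric and $-\delta\Lambda\preceq M\preceq\delta\Lambda$, then
\begin{equation}\label{basic}
|Mx|_{\Lambda^{-1}}\le\delta|x|_\Lambda\le\theta|x|,\qquad |Mx|\le\theta|x|_\Lambda\le\theta|\Lambda x| .
\end{equation}

\section{Gaussian approximation of the Kushner filter within a factor of order $1+\theta$}\label{secUp}

\subsection{The modified Kalman--Bucy filter}
Let $m$ be the mean of $\pi$, and set
$$\ell=1+\theta,\qquad\Gamma=(\Lambda+\ell^{-2}\Lambda^2)^{1/2},\qquad K=(\Gamma^2+2S)^{1/2}.$$
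Let $\tilde m$ be independent of $(x,z)$, with $\E|\Gamma(\tilde m-m)|^2\le1/2$. We feed the true observations to the Kalman--Bucy filter designed for the drift $-\Gamma(x-\tilde m)$:
\begin{equation}\label{MKB}
\begin{aligned}
d\hat x_t&=-\Gamma(\hat x_t-\tilde m)\,dt+Q_tG^T(dz_t-G\hat x_t\,dt),\qquad&\hat x_0&=\tilde m,\\
\dot Q_t&=-\Gamma Q_t-Q_t\Gamma-Q_tSQ_t+2\I,&Q_0&=\Gamma^{-1}.
\end{aligned}
\end{equation}
The matrix $X_t=2Q_t^{-1}-\Gamma$ solves $\dot X=K^2-X^2$ with $X_0=\Gamma\succeq0$. The comparison theorem for Riccati equations gives $X_t\succeq K\tanh(tK)$. Since $K\succeq\I$ and $\tanh1>2/3$, we obtain
\begin{equation}\label{Qbound}
Q_t\preceq2\I\quad(t\ge0),\qquad Q_t\preceq3K^{-1}\quad(t\ge1).
\end{equation}

\subsection{The error of the filter}
\begin{lemma}\label{spectral}
The matrix spectral density $F(\omega)$ of the stationary process $x_t$ satisfies
$$F(\omega)\preceq3(1-\delta)^{-2}F_\Gamma(\omega),$$
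where $F_\Gamma(\omega)=2(\omega^2\I+\Gamma^2)^{-1}$ is the spectral density of the Ornstein--Uhlenbeck process with drift matrix $\Gamma$.
\end{lemma}
\begin{proof}
The generator $L=\Delta-\nabla V\cdot\nabla$ is self-adjoint in $L^2(\pi)$, with spectral gap at least $1-\delta$. Let $E_f$ be the spectral measure of $-L$ associated with $f-\E_\pi f$. The spectral density of $f(x_t)$ is
$$F_f(\omega)=\int\frac{2\lambda}{\lambda^2+\omega^2}\,E_f(d\lambda),$$
which is a nonnegative quadratic form in $f$. The gap and the Brascamp--Lieb inequality give
\begin{equation}\label{gap}
F_f(\omega)\le\frac{2\,\mathrm{Var}_\pi f}{1-\delta}\le\frac{2}{(1-\delta)^2}\,\E_\pi|\nabla f|^2_{\Lambda^{-1}} .
\end{equation}
For $f=y\cdot x$ we have $F_f=y^TFy$, $\int\lambda\,E_f(d\lambda)=|y|^2$ and $-Lf=y\cdot\nabla V$. It follows that
$$\omega^2\,y^TFy\le2|y|^2,\qquad F_{y\cdot\nabla V}=\int\frac{2\lambda^3}{\lambda^2+\omega^2}\,E_f(d\lambda)\le2|y|^2 .$$
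By \eqref{gap} and \eqref{basic}, we also have $F\preceq2(1-\delta)^{-2}\Lambda^{-1}$ and $F_{y\cdot\nabla U}\le2(1-\delta)^{-2}\theta^2|y|^2$. As $\Lambda x=\nabla V-\nabla U$, the triangle inequality for $f\mapsto F_f^{1/2}$ yields $\Lambda F\Lambda\preceq2(1-\delta)^{-2}\ell^2\,\I$.

Thus $\|MF^{1/2}\|^2\le2(1-\delta)^{-2}$ for each of the three matrices $M=\omega\I$, $\Lambda^{1/2}$ and $\Lambda/\ell$. Summing the three matrices $F^{1/2}M^2F^{1/2}$ gives $F^{1/2}(\omega^2\I+\Gamma^2)F^{1/2}\preceq6(1-\delta)^{-2}\I$, which is the claim.
\end{proof}

Suppose first that $\tilde m=m$. The filter is linear with deterministic coefficients. Hence $y\cdot(x_t-\hat x_t)$ is the sum of an integral of $(x_s-m)_{s\le t}$ against a deterministic finite vector measure, and of an independent Wiener integral in $\eta$. Both terms are centered, and the variance of the first is monotone in the spectral density. If that density were $F_\Gamma$, the total variance would be $y^TQ_ty$. By Lemma~\ref{spectral}, the error covariance is at most $3(1-\delta)^{-2}Q_t$.

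A general $\tilde m$ shifts $\hat x_t$ by the solution of $\dot e=-(\Gamma+QS)e+\Gamma(\tilde m-m)$ with $e_0=\tilde m-m$. This shift is independent of $(x,z)$. By \eqref{MKB} and \eqref{Qbound},
$$\frac d{dt}|e|^2_{Q^{-1}}=-|e|_S^2-2|Q^{-1}e|^2+2e^TQ^{-1}\Gamma e_0\le-\tfrac12|e|^2_{Q^{-1}}+|\Gamma e_0|^2 .$$
So $|e_t|^2_{Q_t^{-1}}\le2|\Gamma e_0|^2$, and therefore $\E[e_te_t^T]\preceq Q_t$. Altogether,
\begin{equation}\label{upper}
\E[(x_t-\hat x_t)(x_t-\hat x_t)^T]\preceq12(1-\delta)^{-2}K^{-1}\qquad(t\ge1).
\end{equation}

\subsection{The error of the Kushner filter}
We recall the argument of \cite{BZ}. Let $\zeta$ be a smooth deterministic path on $[0,t]$. Since $\nabla^2V$ is bounded and continuous, the Girsanov density of the law of $(x+\epsilon\zeta,z)$ with respect to that of $(x,z)$ is differentiable in $L^2$ at $\epsilon=0$. Its derivative is
$$\mathcal D=\nabla V(x_0)\cdot\zeta_0+\frac1{\sqrt2}\int_0^t(\dot\zeta_s+\nabla^2V(x_s)\zeta_s)\cdot d\beta_s-\int_0^tG\zeta_s\cdot d\eta_s .$$
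Hence $\E[\mathcal D\;y\cdot(x_t-\E_{p_t}[x])]=y\cdot\zeta_t$ for every vector $y$. By the Cauchy--Schwarz inequality, $y^T\Sigma_ty\ge(y\cdot\zeta_t)^2/\E\mathcal D^2$.

Put $H=\E_\pi\nabla^2V=\E_\pi[\nabla V\nabla V^T]$ and $B=\E_\pi[(\nabla^2V)^2]$. Expanding the square and integrating the cross term, we find
$$\E\mathcal D^2=\tfrac12|\zeta_0|_H^2+\tfrac12|\zeta_t|_H^2+\tfrac12\int_0^t\big(|\dot\zeta_s|^2+|\zeta_s|^2_{B+2S}\big)\,ds .$$
By \eqref{basic}, $B\preceq2\Lambda^2+2\theta^2\Lambda\preceq2\ell^2\Gamma^2$, so $B+2S\preceq2\ell^2K^2$. Since the square root is operator monotone, $H\preceq2\Lambda\preceq2\ell K$. The choice $\zeta_s=e^{-(t-s)\ell K}K^{-1}y$ then gives
$$\E\mathcal D^2\le2\ell\,y^TK^{-1}y+\tfrac32\ell^2\int_0^t|K\zeta_s|^2ds\le3\ell\,y^TK^{-1}y .$$
Therefore $\Sigma_t\succeq K^{-1}/(3\ell)$. Together with \eqref{upper}, this proves Theorem~\ref{main}(a). \qed

\medskip
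The filter can be run in polynomial time. The vector $\tilde m$ is obtained by Langevin Monte Carlo \cite{Dalalyan}. The linear equation and the Riccati equation in \eqref{MKB} can be discretized to any inverse polynomial accuracy. Since $\Sigma_t\succeq K^{-1}/(3\ell)$, such an error only changes the constant.

\section{Hardness of approximating the Kushner filter}\label{secLow}
The idea is that a coordinate of stiffness $\kappa$, coupled to slow coordinates with relative strength $\delta$, acts on them as a nonlinear sensor of gain $\theta$. We use such coordinates to measure $n$ slow vectors up to their signs, and to measure products of three of these signs. These data determine almost all the signs, but extracting them amounts to solving noisy parity equations.

Throughout this section, $\delta\le1/2$ and $\theta\ge\theta_0$, with $\theta_0$ large enough.

\subsection{The potential}
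Let $D=\lceil64\log\theta\rceil$, and draw $N=Dn$ independent uniform triples $a=\{i<j<k\}$ of sites in $\{1,\dots,n\}$. A triple is \emph{kept} if each of its sites belongs to at most $10D$ triples. Set $\gamma_a=1/D$ if $a$ is kept and $\gamma_a=0$ otherwise. A binomial tail bound gives
\begin{equation}\label{discard}
\mathbb P(a\text{ is not kept})\le3\,(3e/10)^{10D}\le\theta^{-2}.
\end{equation}

The state consists of three groups of coordinates:
\begin{itemize}
\item slow hidden vectors $u_i\in\R^9$, one for each site;
\item fast observed tensors $v_i\in(\R^9)^{\otimes2}$ for each site and $v_a\in(\R^9)^{\otimes3}$ for each triple, called \emph{channels};
\item fast hidden scalars $w_a$, one for each triple.
\end{itemize}
Thus $d\le CDn$. We take $\Lambda=\mathrm{diag}(\I,\kappa\I,\kappa\I)$ and $x=(u,v/\sqrt\kappa,w/\sqrt\kappa)$. The sensor is
\begin{equation}\label{sensor}
dz_t=\kappa^{3/2}v_t\,dt+d\eta_t .
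\end{equation}

Let $\sigma$ be the function $\arctan$, applied entrywise, and put
$$\sigma_i=\sigma(u_i),\qquad g_i=\sigma_i\otimes\sigma_i,\qquad g_a=\gamma_a\,\sigma_i\otimes\sigma_j\otimes\sigma_k .$$
Choose two odd, nondecreasing, piecewise polynomial $C^3$ functions $\phi$ and $\psi$. The first is fixed once and for all, with $\phi=1$ on $[1,\infty)$. The second has a compactly supported derivative, satisfies $|\psi''|\le\delta/2$, and equals $\theta w$ for $0\le w\le\theta+1$. The potential is
\begin{equation}\label{potential}
\begin{aligned}
V&=V_0-\sum_a\psi(w_a),\\
V_0&=\tfrac12\big(|u|^2+|v|^2+|w|^2\big)-\lambda\sum_i\langle\sigma(v_i),g_i\rangle-\lambda\sum_a\phi(w_a)\langle\sigma(v_a),g_a\rangle .
\end{aligned}
\end{equation}

In the variables $(u,v,w)$, each site term and its first two derivatives are bounded by $C\lambda$, and each triple term and its first two derivatives by $C\lambda/D$. A variable enters at most one site term and at most $10D$ nonzero triple terms. The Hessian of the two sums therefore has operator norm at most $C\lambda$. We fix $\lambda=c\delta$ so that this norm is at most $\delta/2$. The model then belongs to $\mathcal C(\delta,\kappa)$ for every draw of the triples.

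The same bounds control the conditional laws of $\pi$. Given all other coordinates, any three vectors $u_i$, or any one channel, have a density at most $C$ times the standard Gaussian density. Their moments are thus bounded by absolute constants. Because $u_i$ has dimension $9$, we also have
\begin{equation}\label{negative}
\E|\sigma_i|^{-8}\le C,\qquad\E(|\sigma_i||\sigma_j||\sigma_k|)^{-8}\le C\quad\text{for distinct }i,j,k .
\end{equation}
The conditional density of $w_a$ is proportional to $\exp(-w^2/2+\psi(w)+O(1))$. Comparing the masses of $(-\infty,1]$ and $[\theta,\theta+1]$ gives
\begin{equation}\label{wbias}
\mathbb P(\phi(w_a)\ne1)\le Ce^{\theta-\theta^2/2}.
\end{equation}
Finally, the Cram\'er--Rao and Brascamp--Lieb inequalities give $\frac23\Lambda^{-1}\preceq\mathrm{Cov}(\pi)\preceq2\Lambda^{-1}$. In particular,
\begin{equation}\label{prior}
\E|u|^2\ge6n .
\end{equation}

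\subsection{The Kushner filter recovers the slow coordinates}
Fix $T\ge1$. Given the triples and $(z_s)_{s\le T}$, let $x'$ be an independent copy of the trajectory $x$ drawn from its conditional law. Primes refer to this copy. Then $(x',z)$ has the same law as $(x,z)$, and $\Tr\Sigma_T=\frac12\E|x_T-x_T'|^2$.

The triples are fixed in Steps 1 and 2. We write $X=O_*(\epsilon)$ if $\|X\|_{L^r}\le C_r\epsilon$ for every $r<\infty$, with $C_r$ depending only on $r$.

\paragraph{Step 1: each channel determines its tensor.}
We claim that for every site or triple $\alpha$,
\begin{equation}\label{channel}
g_\alpha(T)-g'_\alpha(T)=O_*(\theta^{-1/2}).
\end{equation}
In this step $v$ denotes one entry of $v_\alpha$, and $g$ and $z$ denote the matching entries of $g_\alpha$ and of the observation. Put $\phi_s=\phi(w_\alpha(s))$ for a triple and $\phi_s=1$ for a site. Then
\begin{equation}\label{vSDE}
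dv_s=-\kappa\Big(v_s-\frac{\lambda\phi_sg_s}{1+v_s^2}\Big)ds+\sqrt{2\kappa}\,d\beta_s .
\end{equation}
Let a bar denote the time average over $[T-1/\theta,T]$. The drift of $u_i$ is bounded by $|u_i|+C$. With \eqref{wbias}, this gives $\phi_sg_s=g_T+O_*(\theta^{-1/2})$ on that interval. Averaging \eqref{vSDE} and using $\kappa=\theta^2/\delta^2$, we get
\begin{equation}\label{average}
\lambda\,\overline{(1+v^2)^{-1}}\;g_T=\overline v+O_*\big(\theta/\kappa+\sqrt{\theta/\kappa}+\lambda\theta^{-1/2}\big)=\overline v+O_*(\delta\theta^{-1/2}).
\end{equation}
The same holds for the copy.

Over a time $\kappa^{-2}$, the process $v$ moves by $O_*(\kappa^{-1/2})$. By \eqref{sensor},
$$v_s=\sqrt\kappa\,(z_s-z_{s-\kappa^{-2}})+O_*(\kappa^{-1/2}),$$
and the same identity holds for $v'_s$ with the same $z$. Hence $v_s-v_s'=O_*(\delta/\theta)$. Subtracting the two versions of \eqref{average} gives
$$\lambda\,\overline{(1+v^2)^{-1}}\;(g_T-g_T')=O_*(\delta\theta^{-1/2}).$$
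By Jensen's inequality, the inverse of $\overline{(1+v^2)^{-1}}$ is at most $\overline{1+v^2}=O_*(1)$. Since $\lambda=c\delta$, H\"older's inequality proves \eqref{channel}.

\paragraph{Step 2: the two copies agree up to signs.}
From now on all variables are taken at time $T$. Let $\tau_i=1$ if $\langle\sigma_i,\sigma_i'\rangle\ge0$, and $\tau_i=-1$ otherwise. Any two vectors with $\langle y,y'\rangle\ge0$ satisfy
$$|y\otimes y-y'\otimes y'|^2\ge\tfrac12|y-y'|^2|y+y'|^2\ge\tfrac12|y-y'|^2|y|^2 .$$
Applying this to $\sigma_i$ and $\tau_i\sigma_i'$, and using the mean value theorem for $\tan$, we obtain
$$|u_i-\tau_iu_i'|\le\sqrt2\,(1+|u_i|^2+|u_i'|^2)\,|\sigma_i|^{-1}\,|g_i-g_i'| .$$
H\"older's inequality with exponents $8,8,4$, together with \eqref{negative} and \eqref{channel}, gives
\begin{equation}\label{modsign}
\E|u_i-\tau_iu_i'|^2\le C/\theta .
\end{equation}

Call a triple \emph{violated} by $\tau$ if $\tau_i\tau_j\tau_k=-1$. If a kept triple $a$ is violated, then $\langle g_a,g_a'\rangle\le0$, so $D|g_a-g_a'|\ge|\sigma_i||\sigma_j||\sigma_k|$. By Markov's inequality, \eqref{negative} and \eqref{channel}, every kept triple satisfies
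\begin{equation}\label{violated}
\mathbb P(a\text{ is violated})\le D^4\,\E\frac{|g_a-g_a'|^4}{(|\sigma_i||\sigma_j||\sigma_k|)^4}\le CD^4\theta^{-2}.
\end{equation}

\paragraph{Step 3: almost all signs agree.}
Consider a fixed sign vector with a proportion $\rho\ge\theta^{-2}$ of negative entries. It violates a uniform triple with probability
$$3\rho(1-\rho)^2+\rho^3+O(1/n)\ge\rho/2$$
when $n$ is large. By Chernoff's bound, it violates fewer than $\rho N/4$ triples with probability at most $e^{-\rho N/16}\le\theta^{-4\rho n}$. There are at most $(e\theta^2)^{\rho n}$ such vectors. By a union bound, with probability $1-o(1)$ over the triples, \emph{every} sign vector satisfies
$$\rho\le\theta^{-2}+\frac4N\,\#\{\text{violated triples}\}.$$
We apply this to $\tau$ and now average over the triples as well. By \eqref{discard} and \eqref{violated}, the proportion $\rho$ of negative entries of $\tau$ satisfies $\E\rho\le CD^4\theta^{-2}$ for large $n$, uniformly in $T$. With \eqref{modsign} and H\"older's inequality,
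$$\frac1n\,\E|u-u'|^2\le\frac C\theta+\frac8n\sum_i\E\big[|u_i'|^2\mathbf 1_{\tau_i=-1}\big]\le\frac C\theta+C(\E\rho)^{3/4}\le\frac C\theta ,$$
because $D^3\le C\sqrt\theta$. The fast coordinates of $x$ have total variance at most $2d/\kappa\le CDn/\theta^2$. This proves $\E\,\Tr\Sigma_T\le Cn/\theta$.

\subsection{The reduction from noisy parities}
For $s\in\{\pm1\}^n$ and $a=\{i,j,k\}$, write $s_a=s_is_js_k$. The group of pairs $(s,e)\in\{\pm1\}^n\times\{\pm1\}^N$ acts on states, and on trajectories, by
$$u_i\mapsto s_iu_i,\qquad v_i\mapsto v_i,\qquad w_a\mapsto e_aw_a,\qquad v_a\mapsto e_as_av_a .$$
This action is orthogonal and preserves $V_0$. The elements $(s,1)$ also preserve $V$. The signs $e_a$ are only an approximate symmetry of $V$, and they will absorb the noise of the labels.

\begin{lemma}\label{symmetry}
There are functionals $O_a$ of the trajectory on $[0,T]$, bounded by a constant $O_{\max}$ depending only on $(\delta,\kappa,T)$, with the following property. Let $\tilde x$ be a stationary trajectory of \eqref{SDEx}. Given $\tilde x$, let the $e_a$ be independent signs with means $\tanh O_a(\tilde x)$, and let $s$ be uniform and independent of $(\tilde x,e)$. Then $(s,e)\cdot\tilde x$ has the same law as $\tilde x$.
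\end{lemma}
\begin{proof}
Let $f$ be the density of the stationary path law for $V$ with respect to the stationary path law for $V_0$. Girsanov's theorem and It\^o's formula for $\sum_a\psi(w_a)$ give
$$f\propto\exp\Big(\sum_aO_a-\frac\kappa4\sum_a\int_0^T\psi'(w_a)^2\,dt\Big),$$
where
$$O_a=\frac{\psi(w_a(0))+\psi(w_a(T))}2-\frac\kappa2\int_0^T\big(\psi''(w_a)-\psi'(w_a)\,\partial_{w_a}V_0\big)\,dt .$$
These functionals are bounded, since $\psi'$ has compact support and $|\partial_{w_a}V_0-w_a|\le C$.

The action of $(s,e)$ multiplies $O_a$ by $e_a$ and leaves $\psi'(w_a)^2$ unchanged. The statement therefore selects the group element $k$ with probability $f(k\tilde x)/\sum_{k'}f(k'\tilde x)$. The reference law is invariant, so the density of the transformed trajectory at $x$ is
$$\sum_kf(k^{-1}x)\,\frac{f(x)}{\sum_{k'}f(k'x)}=f(x).\qedhere$$
\end{proof}

Suppose that a polynomial-time filter, which may be given the list of triples, returns an estimate $\hat u$ of $u=u(T)$ with
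\begin{equation}\label{contra}
\E|\hat u-u|^2\le\E|u|^2-\epsilon n
\end{equation}
for some $\epsilon>0$ and infinitely many $n$. We shall contradict the sparse LPN assumption. In view of \eqref{prior}, this will complete the proof of Theorem~\ref{main}(b).

\paragraph{Generating the observations.}
Fix a rational $\nu>0$ with $1-2\nu\ge\tanh O_{\max}$. Take an instance with noise rate $\nu$ and $(D+1)n$ labeled triples. Use the first $N$ triples to build the model, and set the last $n$ aside.

Simulate a stationary trajectory $\tilde x$. Draw independent signs $\zeta_a$ with means $\tanh O_a(\tilde x)/(1-2\nu)$. Then generate $z$ by \eqref{sensor} from the channels
$$v_i=\tilde v_i,\qquad v_a=Y_a\zeta_a\tilde v_a ,$$
and run the filter on $z$, stopping it at its time bound. If $Y_a=s_a\xi_a$, these are the channels of $(s,e)\cdot\tilde x$ with $e_a=\xi_a\zeta_a$. By Lemma~\ref{symmetry}, the filter then sees a correctly distributed input, whose hidden state has $u_i=s_i\tilde u_i$.

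\paragraph{Extracting a correlation with the secret.}
Let $\Pi$ be the projection onto the ball of radius $r$ in $\R^9$. Take $r$ large enough, independently of $n$, that $\E(|u_i|^2-|\Pi u_i|^2)\le\epsilon/2$. Compute
$$\hat s_i=r^{-2}\langle\Pi\hat u_i,\Pi\tilde u_i(T)\rangle\in[-1,1].$$
Since $\Pi$ is odd and $1$-Lipschitz,
$$2r^2\hat s_is_i=2\langle\Pi\hat u_i,\Pi u_i\rangle\ge|\Pi u_i|^2-|\hat u_i-u_i|^2 .$$
By \eqref{contra}, the overlap $\chi=\frac1n\sum_i\hat s_is_i$ has mean at least $2\epsilon_0$, where $\epsilon_0=\epsilon/(8r^2)$. As $\chi\le1$, we have $\mathbb P(\chi\ge\epsilon_0)\ge\epsilon_0$.

Accept if the average of $Y_a\hat s_i\hat s_j\hat s_k$ over the $n$ unused triples exceeds $(1-2\nu)\epsilon_0^3/2$. Given $s$ and $\hat s$, its terms are independent and bounded. Their mean is $(1-2\nu)\chi^3+O(1/n)$ for noisy parities, and $0$ for uniform labels. The test therefore has advantage at least $\epsilon_0-o(1)$.

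\paragraph{Running time.}
It remains to discretize this test. In this paragraph constants may depend on $(\delta,\kappa,T)$. Use a grid of step $h=Tn^{-4}$, and make three changes.
\begin{enumerate}
\item In the drift of $z$, replace $\tilde v$ by its value at the last grid point. By Girsanov's theorem this costs $O(dh)$ in relative entropy. The process $z$ can then be sampled at any requested times.
\item Replace the integral in $O_a$ by a Riemann sum, which obeys the same bound $O_{\max}$. The integrand is a Lipschitz function of boundedly many coordinates. The law of $(\zeta_a)$ thus changes by $O(N\sqrt h)$ in expected total variation.
\item Only the grid values of $\tilde x$ are now needed. Generate them by the Euler scheme of step $h$, started from $\mathcal N(0,\Lambda^{-1})$, after a burn-in time $O(\log n)$. The initial relative entropy with respect to $\pi$ is $O(d)$, and it decays exponentially along \eqref{SDEx}. By Girsanov's theorem, as in \cite{Dalalyan}, the Euler scheme costs $O(dh\log n)$ in relative entropy on paths.
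\end{enumerate}
By Pinsker's inequality, the acceptance probability changes by $o(1)$. Carrying out the arithmetic and the Gaussian sampling with polynomially many bits adds another $o(1)$. We obtain a polynomial-time test whose advantage does not tend to zero, which is the required contradiction. \qed

\subsection{An unconditional bound for local and low-order filters}
Say that an estimator has \emph{order} $k$ if it is a sum of square-integrable functionals, each depending on the observed paths of at most $k$ channels. Its computing time is unrestricted. Examples are Volterra series of degree $k$, and localized filters that estimate each coordinate from $k$ channels.

\begin{theorem}\label{local}
For the model \eqref{sensor}--\eqref{potential}, with probability $1-o(1)$ over the triples, every estimator of order at most $cn/D^3$ satisfies $\E|\hat u-u(T)|^2\ge\E|u|^2\ge6n$, for every $T$.
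\end{theorem}
\begin{proof}
Identify sets of sites with vectors of $\mathbb F_2^n$. Suppose that $k$ triples sum to a singleton. Then $k$ is odd and at least $3$, and all but one of the sites they cover are covered at least twice. They therefore cover at most $(3k+1)/2\le j=\lfloor5k/3\rfloor$ sites. The probability that some $k$ triples do so is at most
$$\binom Nk\binom nj\Big(\frac jn\Big)^{3k}\le\big(CD(k/n)^{1/3}\big)^k .$$
For small $c$, the sum of these bounds over $3\le k\le cn/D^3$ tends to zero.

Outside this event, take a site $i$ and a set $\mathcal A$ of at most $cn/D^3$ triples. The singleton $\{i\}$ is not in the span of $\mathcal A$. Hence there is $s$ with $s_i=-1$ and $s_a=1$ for all $a\in\mathcal A$. The symmetry $(s,1)$ preserves the law of the trajectory, fixes all site channels and those of $\mathcal A$, and reverses $u_i$. So $u_i(T)$ has conditional mean zero given the observations of these channels. Summing over sites and over the terms of $\hat u$ gives $\E\langle\hat u,u(T)\rangle=0$.
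\end{proof}

\section{Accuracy of the variational Kalman filter}\label{secVKF}
We first prove Theorem~\ref{thmVKF}(a), so we assume $\theta\le1/5$ until Section~\ref{secFail}.

\subsection{The covariance}
The precision $J_t=P_t^{-1}$ solves $\dot J=-JA_t-A_tJ+S-2J^2$ with $J_0=\Lambda$. Fix $0<\alpha<1-\theta$. Suppose that $J_t-\alpha\Lambda$ becomes singular for a first time, with null vector $y$. At that time, \eqref{basic} gives
$$y^T\dot Jy\ge-2\alpha\langle\Lambda y,A_ty\rangle-2\alpha^2|\Lambda y|^2\ge2\alpha(1-\theta-\alpha)|\Lambda y|^2>0,$$
which is impossible. Hence
\begin{equation}\label{Jbound}
J_t\succeq(1-\theta)\Lambda\succeq\tfrac45\Lambda .
\end{equation}
Dropping the term $-2J^2$ shows that $J_t$ also has a deterministic upper bound on bounded time intervals.

When $P$ ranges over a compact set of positive definite matrices, $\E_q[\nabla V]$ and $\E_q[\nabla^2V]$ are globally Lipschitz functions of $(\mu,P)$. For the first, this holds because $\nabla V$ is Lipschitz. For the second, it holds because $\nabla^2V$ is bounded and $q$ is Lipschitz in $(\mu,P)$ for the total variation distance. Thus \eqref{VKF} has a unique global solution, and all moments of $\mu_t$ are bounded on bounded intervals.

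\subsection{One step of the relative entropy}
Put $\mathcal E(t)=\E\,KL(p_t\|q_t)$. Let $f_t(x)=b_t+A_t(x-\mu_t)$ be the affine drift used by the filter, and let $\varrho_t=\nabla V+f_t$ be the residual.

We use the following contraction property of the heat flow, a special case of the forward-step estimate in \cite{CCSW}. If $q$ is Gaussian with precision at least $\alpha\I$, then for every $p$,
\begin{equation}\label{heat}
KL\big(p*\mathcal N(0,h\I)\,\big\|\,q*\mathcal N(0,h\I)\big)\le\frac{KL(p\|q)}{1+\alpha h}.
\end{equation}
We spend half of the signal noise on this contraction, and the other half on correcting the drift. The use of the chain rule to control filtering errors follows \cite{COC}.

\begin{lemma}\label{step}
For $t+h\le T$ and $h\le1$,
$$\mathcal E(t+h)\le\frac{\mathcal E(t)}{1+4h/5}+\frac h2\,\E|\varrho_t(x_t)|^2+O(h^{3/2}),$$
where the implied constant depends only on the model and on $T$.
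\end{lemma}
\begin{proof}
Write $\sqrt2\beta=\beta^1+\beta^2$ with independent standard Wiener processes. For $s\in[t,t+h]$ set $y_s=x_s+\beta^2_{t+h}-\beta^2_s$. Condition on the observations up to time $t$. Then $y_t$ has law $p_t*\mathcal N(0,h\I)$, we have $y_{t+h}=x_{t+h}$, and
$$dy_s=-\nabla V(x_s)\,ds+d\beta^1_s,\qquad dz_s=Gx_s\,ds+d\eta_s .$$
The processes $\beta^1$ and $\eta$ remain Wiener processes when all of $\beta^2$ is added to the filtration.

Compare the law of $(y,z)$ with that of the linear Gaussian model
$$y_t\sim\mathcal N(\mu_t,P_t+h\I),\qquad dy_s=f_t(y_s)\,ds+d\beta^1_s,\qquad dz_s=Gy_s\,ds+d\eta_s .$$
By Girsanov's theorem, \eqref{Jbound} and \eqref{heat}, the expected relative entropy between these path laws is at most
$$\frac{\mathcal E(t)}{1+4h/5}+\frac12\,\E\int_t^{t+h}\big(|\nabla V(x_s)+f_t(y_s)|^2+|G(x_s-y_s)|^2\big)\,ds .$$
Both $x_s$ and $y_s$ are within $O(\sqrt h)$ of $x_t$ in $L^2$. The second term therefore equals $\frac h2\E|\varrho_t(x_t)|^2+O(h^{3/2})$.

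Let $\tilde q$ be the Kalman--Bucy posterior of $y_{t+h}$ in the linear model. Keep only $y_{t+h}$ and $z$, and apply the chain rule with respect to $z$. This shows that the bound above is at least $\E\,KL(p_{t+h}\|\tilde q)$.

It remains to compare $\tilde q$ with $q_{t+h}$. The Kalman--Bucy equations, \eqref{VKF} and the Lipschitz bounds of the previous subsection show that both Gaussians have mean and covariance
$$\mu_t+hb_t+P_tG^T(z_{t+h}-z_t-hG\mu_t),\qquad P_t+h(A_tP_t+P_tA_t-P_tSP_t+2\I),$$
up to errors $O(h^{3/2})$ in every $L^r$. Both covariances are bounded above and below. Hence
$$\mathcal E(t+h)-\E\,KL(p_{t+h}\|\tilde q)=\E\log\frac{\tilde q}{q_{t+h}}(x_{t+h})=O(h^{3/2}).\qedhere$$
\end{proof}

\subsection{The time-uniform bound}
The residual has mean zero under $q_t$, and its Jacobian lies between $-2\delta\Lambda$ and $2\delta\Lambda$. By Jensen's inequality, \eqref{basic} and \eqref{Jbound},
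$$|\varrho_t(x)|^2\le4\theta^2\,\E_{x'\sim q_t}|x-x'|_\Lambda^2\le5\theta^2\big(|x-\mu_t|^2_{J_t}+d\big).$$
Since $\E_{q_t}\exp(|x-\mu_t|^2_{J_t}/4)=2^{d/2}$, the variational formula for relative entropy gives
$$\E_{p_t}|x-\mu_t|^2_{J_t}\le4\,KL(p_t\|q_t)+2d .$$
As $\theta\le1/5$, we obtain $\frac12\E|\varrho_t(x_t)|^2\le\frac25\mathcal E(t)+\frac{15}2\theta^2d$. Lemma~\ref{step} becomes
$$\mathcal E(t+h)\le\big(1-\tfrac25h+h^2\big)\,\mathcal E(t)+\tfrac{15}2\theta^2d\,h+O(h^{3/2}).$$
Iterating up to time $T$ and letting $h\to0$ gives $\mathcal E(T)\le\max\{\mathcal E(0),\frac{75}4\theta^2d\}$.

For the initial value, we use the logarithmic Sobolev inequality for $q_0$, the bound \eqref{basic}, and the identity $\E_\pi\langle\nabla V,x-x_*\rangle=d$:
$$\mathcal E(0)\le\tfrac12\,\E_\pi|\nabla V-\Lambda(x-x_*)|^2_{\Lambda^{-1}}\le\frac{\delta^2}2\,\E_\pi|x-x_*|^2_\Lambda\le\frac{\delta^2d}{2(1-\delta)}\le\theta^2d .$$
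This proves the entropy bound. Talagrand's inequality and \eqref{Jbound} give $W_\Lambda^2(p_t,q_t)\le\frac52KL(p_t\|q_t)$, which completes the proof of Theorem~\ref{thmVKF}(a). \qed

\subsection{Failure for large $\theta$}\label{secFail}
The class $\mathcal C(\delta,\kappa)$ grows with $\delta$, so we may decrease $\delta$ until $\theta\in[\theta_0,2\theta_0]$. The models of Section~\ref{secLow} then have $d\le Cn$.

Let $q$ be any law depending on the model and the observations. Given these, draw $\hat x\sim q$ and $x'\sim p_T$ from an optimal coupling, independently of $x_T$. Since $\Lambda\succeq\I$,
$$\E|\hat u-u|^2\le2\,\E\,W_\Lambda^2(p_T,q)+4\,\E\,\Tr\Sigma_T\le2\,\E\,W_\Lambda^2(p_T,q)+Cn/\theta_0 .$$
For $\theta_0$ large, it thus suffices to show that the left side is at least $(6-o(1))n$. For polynomial-time filters, this follows from \eqref{prior} and the impossibility of \eqref{contra}.

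For the variational Kalman filter, consider the Gaussians under which $u_1,\dots,u_n$ and $(v,w)$ are independent and each $u_i$ is centered. Because $\sigma$ is odd, such a Gaussian gives a vector $b_t$ with no $u$ component, and a matrix $A_t$ that is block diagonal for the same blocks. The gain $P_tG^T$ has no $u$ component either. This family is therefore invariant under \eqref{VKF}. It contains $q_0$, since the unique minimizer $x_*$ is fixed by all the symmetries $(s,1)$. So the $u$-marginal of $q_T$ is centered whatever the observations, and $\E|\hat u-u|^2\ge\E|u|^2\ge6n$. This proves Theorem~\ref{thmVKF}(b). \qed

\section*{Conclusion}
For stationary, linearly observed Langevin signals with $\delta\le1/2$, the worst-case difficulty of filtering is measured by $\theta=\delta\sqrt\kappa$. When $\theta$ is small, the variational Kalman filter follows the Kushner filter uniformly in time, with a small error per dimension. When $\theta$ is large, a suitable Gaussian filter loses at most a factor of order $\theta$, and under the sparse LPN assumption every polynomial-time filter loses as much on some models.

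The computational lower bound is conditional. It is also asymptotic in the dimension at a fixed horizon, because the noise rate in the reduction decreases with $T$. The upper bounds use the linearity of the sensor. We have not determined the optimal ratio as $\delta\to1$, nor whether the optimal error can be approached arbitrarily closely in polynomial time when $\theta$ is small but fixed.

\begin{thebibliography}{99}\small
\bibitem{Alekhnovich} M. Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.
\bibitem{ABW} B. Applebaum, B. Barak and A. Wigderson. Public-key cryptography from different assumptions. \emph{STOC}, 2010.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BBTV} K. Bangachev, G. Bresler, S. Tiegel and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.
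\bibitem{BLB} P. Bickel, B. Li and T. Bengtsson. Sharp failure rates for the bootstrap particle filter in high dimensions. arXiv:0805.3287, 2008.
\bibitem{BZ} B. Z. Bobrovsky and M. Zakai. A lower bound on the estimation error for certain diffusion processes. \emph{IEEE Trans. Inform. Theory}, 22, 1976.
\bibitem{BHL} D. Brigo, B. Hanzon and F. Le Gland. Approximate nonlinear filtering by projection on exponential manifolds of densities. \emph{Bernoulli}, 5, 1999.
\bibitem{CMSV} E. Calvello, P. Monmarch\'e, A. M. Stuart and U. Vaes. Accuracy of the ensemble Kalman filter in the near-linear setting. arXiv:2409.09800, 2024.
\bibitem{CCSW} Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem{COC} J. M. C. Clark, D. Ocone and C. Coumarbatch. Relative entropy and error bounds for filtering of Markov processes. \emph{Math. Control Signals Systems}, 12, 1999.
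\bibitem{Dalalyan} A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. R. Stat. Soc. B}, 79, 2017.
\bibitem{DMG} P. Del Moral and M. Gerber. A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587, 2026.
\bibitem{Feige} U. Feige. Relations between average case complexity and approximation complexity. \emph{STOC}, 2002.
\bibitem{GR} A. S. Gilman and I. B. Rhodes. Cone-bounded nonlinearities and mean-square bounds: estimation upper bound. \emph{IEEE Trans. Automat. Control}, 18, 1973.
\bibitem{Gupta} S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. \emph{ICML}, 2024.
\bibitem{HG} A. Halder and T. T. Georgiou. Gradient flows in uncertainty propagation and filtering of linear Gaussian systems. arXiv:1704.00102, 2017.
\bibitem{JKO} R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.}, 29, 1998.
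\bibitem{KBMS} T. Karvonen, S. Bonnabel, E. Moulines and S. S\"arkk\"a. On stability of a class of filters for non-linear stochastic systems. arXiv:1809.05667, 2018.
\bibitem{Kushner} H. J. Kushner. Approximations to optimal nonlinear filters. \emph{IEEE Trans. Automat. Control}, 12, 1967.
\bibitem{LBB} M. Lambert, S. Bonnabel and F. Bach. Variational Gaussian approximation of the Kushner optimal filter. \emph{Geometric Science of Information}, 395--404, 2023. arXiv:2310.01859.
\bibitem{LCBBR} M. Lambert, S. Chewi, F. Bach, S. Bonnabel and P. Rigollet. Variational inference via Wasserstein gradient flows. \emph{NeurIPS}, 2022.
\bibitem{LMMR} R. S. Laugesen, P. G. Mehta, S. P. Meyn and M. Raginsky. Poisson's equation in nonlinear filtering. \emph{SIAM J. Control Optim.}, 53, 2015.
\bibitem{Picard} J. Picard. Efficiency of the extended Kalman filter for nonlinear systems with small noise. \emph{SIAM J. Appl. Math.}, 51, 1991.
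\bibitem{RvH1} P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? \emph{Ann. Appl. Probab.}, 25, 2015.
\bibitem{RvH2} P. Rebeschini and R. van Handel. Phase transitions in nonlinear filtering. \emph{Electron. J. Probab.}, 20, 2015.
\bibitem{Sourlas} N. Sourlas. Spin-glass models as error-correcting codes. \emph{Nature}, 339, 1989.
\bibitem{SKP} S. C. Surace, A. Kutschireiter and J.-P. Pfister. How to avoid the curse of dimensionality: scalability of particle filters with and without importance weights. \emph{SIAM Review}, 61, 2019.
\end{thebibliography}
\end{document}
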